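\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fix}{\operatorname{fix}}

\title{Linear-Time Mixing of Semi-random Transposition Shuffles from the Perspective of Markov Chains in Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-random transposition shuffle repeatedly exchanges the card under a prescribed pointer with a uniformly random card. Every such shuffle mixes $n$ cards in $O(n\log n)$ steps. Mossel, Peres and Sinclair asked in 2004 whether every such shuffle also needs order $n\log n$ steps. We show that it does not, and we determine the optimum for deterministic pointers. We regard one sweep of the pointer through the deck as a layer, and draw the order of each sweep from a random environment. Averaging over the environment reduces the problem to the Hilbert--Schmidt norms of a single sweep, which we bound in every representation of the symmetric group. It follows that some deterministic pointer mixes the deck in $(2+o(1))n$ steps, and we prove that no deterministic pointer is asymptotically faster. After three sweeps only the parity of the permutation is still biased, which gives the optimal mixing time at high accuracy as well. Finally, we show that a random pointer can beat all deterministic pointers by a constant factor.
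\end{abstract}

\section{Introduction}
Shuffles by transpositions are basic examples in the theory of Markov chain mixing \cite{DS,FOW,Dia}, and they model the initialization of the RC4 cipher \cite{Mir}. Many of them have a common form. At time $t$ a pointer selects a position $L_t$, and the card there is exchanged with the card at an independent uniform position. Mossel, Peres and Sinclair \cite{MPS} call these \emph{semi-random transposition shuffles}. They prove that every pointer mixes $n$ cards in $O(n\log n)$ steps, and that the pointer which runs cyclically through the deck needs $\Omega(n\log n)$ steps.

The constant pointer and the independent uniform pointer also need order $n\log n$ steps. The concluding section of \cite{MPS} asks whether a lower bound $cn\log n$ holds for all pointers. It notes that the answer might differ for deterministic and random pointers, and proposes sweeps in independent random orders as a test case. The difficulty is that the known general estimates \cite{MPS,Gan,SZ} treat all pointers alike. They apply to the constant pointer, and so cannot go below order $n\log n$. To our knowledge, no pointer has been shown to mix in $o(n\log n)$ steps.

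We take some terminology from the study of over-smoothing in graph neural networks by Zhao, Wang, Han and Guo \cite{ZWHG}. They read a stack of layers as a Markov chain, and call it \emph{operator-consistent} or \emph{operator-inconsistent} according to whether all layers use the same operator. A consistent stack is tied to the exponential rate of that operator, while an inconsistent stack need not be. They also model independent random choices in the layers as a random environment, whose average is a homogeneous chain. They use inconsistency to obstruct convergence, and we use it to accelerate convergence. None of their theorems is needed in our proofs.

First, we take a sweep through the deck as a layer. The cyclic shuffle is then operator-consistent, and redrawing the order of each sweep gives a Markov chain in a random environment. The mean square of each Fourier coefficient of this chain obeys a homogeneous scalar recursion.

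Next, we estimate the multipliers of this recursion. A potential function on cycles gives a bound in all representations, and a computation with finitely many cards gives a much smaller bound in the low-dimensional ones. Together they show that little more than two sweeps mix the deck.

Finally, we prove that a deterministic pointer must select almost every position twice before the deck can be mixed. The upper and lower bounds match to first order.\\

\noindent\textbf{Contribution.} The paper establishes the following.
\begin{itemize}
\item An exact second moment formula for sweeps in random orders (Section \ref{s3}), and bounds on all of its terms (Section \ref{s41}).
\item Mixing in linear time, both when the orders are fixed in advance and when they are averaged out (Sections \ref{s42} and \ref{s43}). This answers both versions of the question of \cite{MPS} in the negative.
\item The smallest mixing time of a deterministic pointer is $(2+o(1))n$, and random pointers achieve a strictly smaller constant. For small fixed $\epsilon$, the smallest time to reach distance $\epsilon$ is $(\frac12\log\frac1{2\epsilon}+o(1))n$ (Section \ref{s44}).
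\end{itemize}

\noindent\textbf{Notation.} Let $[n]=\{1,\ldots,n\}$, let $S_n$ be the symmetric group, and let $U$ be its uniform distribution. The symbol $(i\;j)$ is a transposition if $i\ne j$ and the identity otherwise. We write $\fix(g)$ for the number of fixed points of $g$. Sums and products over $C\in g$ run over the cycles of $g$, fixed points included.

For a partition $\lambda$ of $n$, let $\lambda'$ be its conjugate and $(V_\lambda,\rho_\lambda)$ its irreducible orthogonal representation, with dimension $f_\lambda$ and character $\chi_\lambda$. The \emph{level} of $\lambda$ is
$$k(\lambda):=n-\max(\lambda_1,\lambda_1').$$
Only the trivial and sign representations have level $0$. For a measure $\mu$ on $S_n$ and a scalar or matrix function $F$, put $\mu(F)=\sum_g\mu(g)F(g)$ and $\rho_\lambda(\mu)=\mu(\rho_\lambda)$. On matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{op}$ is the operator norm. Total variation distance is $\|\cdot\|_{TV}$. Throughout, $n$ is large.

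\section{Preliminaries}
This section defines the shuffles, states the problem, and lists the classical facts that we use.

\subsection{Semi-random transposition shuffles}
A \emph{pointer} is a sequence $L=(L_1,L_2,\ldots)$ in $[n]$, deterministic or random. Let $R_1,R_2,\ldots$ be uniform in $[n]$, independent of each other and of $L$. The shuffle is
$$X_0=\mathrm{id},\qquad X_t=(L_t\;R_t)X_{t-1}.$$
Thus $X_t(x)$ is the position at time $t$ of the card that started at $x$.

\begin{definition}[optimal mixing time]
Let $d_L(t):=\|\mathbf P(X_t\in\cdot)-U\|_{TV}$ and $t^L_{mix}(\epsilon):=\min\{t:d_L(t)\le\epsilon\}$. The minimum of $t^L_{mix}(\epsilon)$ over deterministic pointers is denoted by $T_n(\epsilon)$, and the minimum over all pointers by $\overline T_n(\epsilon)$.
\end{definition}

\subsection{The lower bound problem}
\textbf{Classical pointers.} Independent uniform $L_t$ give random transpositions, which mix at time $(\frac12+o(1))n\log n$ \cite{DS}. A constant pointer gives star transpositions, which mix at time $(1+o(1))n\log n$ \cite{FOW,Dia}. In both cases the obstruction is that some positions remain untouched.

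\noindent\textbf{Cyclic pointer.} The pointer $L_t\equiv t\pmod n$ touches every position within $n$ steps. Mironov \cite{Mir} proved an upper bound $O(n\log n)$. The matching lower bound in \cite{MPS} comes from an eigenfunction of the motion of one card.

\noindent\textbf{General pointers.} Ganapathy \cite{Gan} and Saloff-Coste and Z\'u\~niga \cite{SZ} improved the general upper bound to $n\log n+O(n)$. The question of \cite{MPS} is whether $T_n(1/4)$, or even $\overline T_n(1/4)$, is at least $cn\log n$ for an absolute constant $c>0$.

\subsection{Results on the symmetric group}
The next two lemmas are standard; see \cite{Dia,Sag}, and \cite{FOW} for the eigenvalues. For a finite measure $\mu$ on $S_n$ define
$$\Delta(\mu):=\sum_{k(\lambda)\ge1}f_\lambda\|\rho_\lambda(\mu)\|^2.$$

\begin{lemma}[Plancherel formula]\label{planch}
The density of $\mu$ with respect to $U$ has the orthogonal decomposition $\mu(1)+\mu(\sgn)\sgn+F$, where $U(F^2)=\Delta(\mu)$. In particular, for a probability measure $\mu$,
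$$4\|\mu-U\|_{TV}^2\le\mu(\sgn)^2+\Delta(\mu),\qquad 0\le2\|\mu-U\|_{TV}-|\mu(\sgn)|\le\sqrt{\Delta(\mu)}.$$
\end{lemma}

Let $P_j:=\frac1n\sum_{i=1}^n(j\;i)$ be the law of one step with the pointer at $j$, viewed as an element of the group algebra. Let $\Omega_k$ be the set of $k$-tuples of distinct elements of $[n]$.

\begin{lemma}\label{facts}
The following hold.
\begin{itemize}
\item[(1)] The matrix $\rho_\lambda(P_j)$ is symmetric. Its eigenvalues are $(1+c)/n$, where $c$ ranges over the contents of the corner boxes of $\lambda$. Hence $\|\rho_\lambda(P_j)\|_{op}\le1-k(\lambda)/n$.
\item[(2)] $V_\lambda$ occurs in $\mathbb R^{\Omega_k}$ if and only if $\lambda_1\ge n-k$. Also $V_{\lambda'}\cong V_\lambda\otimes\sgn$.
\item[(3)] (Murnaghan--Nakayama rule) Fix an order of the cycles of $g$. Then $\chi_\lambda(g)$ is a sum of signs, one for each way to dismantle $\lambda$ by successively removing rim hooks of these cycle lengths. The rim hooks of length $\ell$ correspond to the boxes of hook length $\ell$, and the top row of the rim hook is the row of that box.
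\item[(4)] At most $2e^{3\sqrt k}$ partitions have level $k$. They satisfy $f_\lambda\ge c_kn^k$, where $c_k>0$ depends only on $k$.
\end{itemize}
\end{lemma}

Each step changes the sign unless $R_t=L_t$. Therefore every pointer satisfies
\begin{equation}\label{parity}
\E\sgn(X_t)=(2/n-1)^t,\qquad d_L(t)\ge\tfrac12(1-2/n)^t.
\end{equation}

\section{Connection between shuffles and Markov chains in random environments}\label{s3}
Here we group the steps of a shuffle into layers and average over the order of each layer.

\subsection{Sweeps as layers}
A \emph{sweep} in the order $\sigma\in S_n$ consists of $n$ steps with pointer $\sigma(1),\ldots,\sigma(n)$. The sweep in the natural order has law
$$M:=P_n\cdots P_2P_1.$$
Since $\sigma P_j\sigma^{-1}=P_{\sigma(j)}$, the sweep in the order $\sigma$ has law $\sigma M\sigma^{-1}$.

The cyclic shuffle is operator-consistent. Its law after $m$ sweeps is $M^m$, so its long-run rate in $V_\lambda$ is the spectral radius of $\rho_\lambda(M)$. Changing the order between sweeps leaves the spectrum of each layer unchanged. However, the slow directions of one layer need no longer be slow directions of the next.

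\subsection{Random scan}
Let $\xi=(\xi_1,\xi_2,\ldots)$ be independent uniform elements of $S_n$. The \emph{random scan} is the pointer
$$L_{(m-1)n+i}:=\xi_m(i),\qquad m\ge1,\ i\in[n].$$
Then $(X_{mn})_{m\ge0}$ is a Markov chain in the random environment $\xi$, in the sense of \cite{Cog}. Write $\mu_t^\xi$ for the law of $X_t$ given $\xi$. The \emph{quenched} and \emph{annealed} distances are
$$d_\xi(t):=\|\mu^\xi_t-U\|_{TV},\qquad\bar d(t):=\|\E\mu^\xi_t-U\|_{TV}.$$
Each value of $\xi$ is a deterministic pointer, so bounds on $d_\xi$ give bounds on $T_n$.

Averaging the layer operator, as \cite{ZWHG} does for DropEdge, describes only the annealed chain. For the quenched chain we average the product of the operator with its transpose. The outcome depends only on the numbers
$$a_\lambda:=\|\rho_\lambda(M)\|^2.$$

\begin{theorem}\label{average}
For all integers $m,u\ge0$,
$$\E\Delta(\mu^\xi_{mn+u})\le\sum_{k(\lambda)\ge1}f_\lambda^2\Big(\frac{a_\lambda}{f_\lambda}\Big)^me^{-2uk(\lambda)/n},$$
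with equality when $u=0$.
\end{theorem}

The multiplier $a_\lambda/f_\lambda$ is the mean of the squared singular values of a sweep. It can be very small even when a few singular values are of constant order. Lee and Wright \cite{LW} found a related gain from random orders in coordinate descent.

\section{Markov analysis of the mixing problem}\label{s4}
Section \ref{s41} bounds $a_\lambda$. Sections \ref{s42} and \ref{s43} treat the quenched and annealed random scan. Section \ref{s44} proves the matching lower bound and draws the conclusion. All proofs are in the Appendix.

\subsection{Contraction of one sweep}\label{s41}
When $m=2$, the dimensions in Theorem \ref{average} cancel and leave $\sum a_\lambda^2e^{-2uk(\lambda)/n}$. To control this sum with $u$ an arbitrarily small multiple of $n$, it is enough that $a_\lambda$ grows subexponentially in the level, uniformly in $n$.

\begin{theorem}\label{high}
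Every partition $\lambda$ of level $k\ge1$ satisfies $a_\lambda\le\exp(52k^{7/8})$.
\end{theorem}

The number $a_\lambda$ is the expected character after a forward sweep followed by a backward sweep. A character can be large only on permutations with many short cycles; see \cite{LS} for strong forms of this principle. We control short cycles through the familiar splitting and merging of cycles under transpositions \cite{Sch}. The additional ingredient is to weight a cycle by the number of times the pointer has still to select it.

Theorem \ref{high} disposes of the high levels. At a fixed level we need a numerical bound. Put
$$\kappa:=e^{-2}\Big(\frac{e^2-3}{4}-(e-2)^2-6(3-e)^2\Big)<0.0143.$$

\begin{theorem}\label{low}
For every fixed $k\ge1$,
$$\limsup_{n\to\infty}\sum_{\lambda_1=n-k}a_\lambda\le\kappa^k,\qquad\limsup_{n\to\infty}\sum_{\lambda_1'=n-k}a_\lambda\le e^{-4}\kappa^k.$$
\end{theorem}

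For $k=1$ this says that a sweep in a fresh order multiplies the mean square bias of one card by $O(1/n)$. A repeated order gains only a constant factor per sweep in its slowest direction \cite{MPS}. This is the source of the logarithm for the cyclic shuffle.

\subsection{Quenched analysis of the random scan}\label{s42}
Substituting the last two theorems into Theorem \ref{average} gives linear-time mixing.

\begin{theorem}\label{quenched}
The random scan has the following properties.
\begin{itemize}
\item[(1)] For every $c>2$, $\ \limsup_{n\to\infty}\E\big[d_\xi(\lfloor cn\rfloor)^2\big]<0.012^2$.
\item[(2)] $\sup_{t\ge3n}\big|d_\xi(t)-\frac12(1-2/n)^t\big|\to0$ in probability as $n\to\infty$.
\end{itemize}
\end{theorem}

Part (1) already answers the question of \cite{MPS}. Part (2) says that after three sweeps almost every environment attains the bound \eqref{parity} up to $o(1)$, and no pointer can go below that bound.

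\subsection{Annealed analysis of the random scan}\label{s43}
If the orders are averaged out, the parity bound is reached one sweep earlier.

\begin{theorem}\label{annealed}
For every $\delta>0$ there is $\alpha\in(0,1)$ such that
$$\limsup_{n\to\infty}\ \sup_{t\ge(1+\alpha)n}\Big(\bar d(t)-\tfrac12(1-2/n)^t\Big)\le\delta.$$
\end{theorem}

In particular, the annealed deck is close to uniform while a positive fraction of the second sweep remains to be done. We show next that this is impossible for a deterministic pointer.

\subsection{Necessary condition for mixing}\label{s44}
Suppose that the positions $x$ and $y$ are each selected exactly once, at nearby times. The probability that the card from $x$ ends at $y$ then depends on which of the two is selected first. If many positions are selected only once, these biases add up to a detectable statistic.

\begin{theorem}\label{lower}
There is an absolute constant $C$ such that every deterministic pointer satisfies
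$$d_L(t)\ge1-Cn^{-1/5}\qquad\text{for all }t\le2n-n^{4/5}.$$
\end{theorem}

We can now state the main result.

\begin{corollary}[Fastest semi-random transposition shuffles]\label{main}
Fix $\epsilon$ and let $n\to\infty$.
\begin{itemize}
\item[(1)] If $0.012\le\epsilon<1$, and in particular if $\epsilon=1/4$, then $T_n(\epsilon)=(2+o(1))n$.
\item[(2)] If $0<\epsilon\le e^{-6}/2$, then $T_n(\epsilon)=(\frac12\log\frac1{2\epsilon}+o(1))n$. The same formula holds for $\overline T_n(\epsilon)$ whenever $0<\epsilon\le e^{-4}/2$.
\item[(3)] $\limsup_{n\to\infty}\overline T_n(1/4)/n<2$.
\end{itemize}
\end{corollary}

\section{Conclusion and Discussion}
Semi-random transposition shuffles obey no universal lower bound of order $n\log n$. The logarithm for the cyclic shuffle comes from using the same operator in every sweep, and it disappears when the order is redrawn. The best deterministic pointer needs two sweeps to first order. At high accuracy the optimal time is set by parity alone.

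Several questions remain. Our optimal deterministic pointers are obtained by averaging, and we do not have an explicit one. For $e^{-6}/2<\epsilon<0.012$ our results place $T_n(\epsilon)$ between $(2-o(1))n$ and $(3+o(1))n$ without identifying the constant. The best constant for random pointers at $\epsilon=1/4$ is also undetermined.

\section*{Appendix}
\subsection*{Proofs}

\noindent\textbf{Proof of Theorem \ref{average}.}
Fix $\lambda$ and put $A_\sigma=\rho_\lambda(\sigma M\sigma^{-1})$, with $\sigma$ uniform. The matrix $\E[A_\sigma^{\mathrm T}A_\sigma]$ commutes with $\rho_\lambda$ and has trace $a_\lambda$. By Schur's lemma it equals $(a_\lambda/f_\lambda)I$. Hence for any fixed matrix $B$,
$$\E\|A_\sigma B\|^2=\frac{a_\lambda}{f_\lambda}\|B\|^2.$$
Starting from $\|I\|^2=f_\lambda$ and using the independence of the orders, we get $\E\|\rho_\lambda(\mu^\xi_{mn})\|^2=f_\lambda(a_\lambda/f_\lambda)^m$. By Lemma \ref{facts}(1), each further step multiplies the squared norm by at most $e^{-2k(\lambda)/n}$. Multiply by $f_\lambda$ and sum. \hfill$\square$\\

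Theorems \ref{high} and \ref{annealed} rest on the next two lemmas. For $q\ge1$ and $0<\eta\le1$ define
$$W_{q,\eta}(g):=\prod_{C\in g}\big(1+qe^{-\eta|C|}\big),\qquad N(g):=\sum_{C\in g}|C|^{-2}.$$

\begin{lemma}\label{char}
If $\lambda$ has level $k\ge1$, then $|\chi_\lambda(g)|\le e^{\eta k}\,W_{2\sqrt k,\eta}(g)$ for all $g\in S_n$.
\end{lemma}

\noindent\textbf{Proof.}
Since $|\chi_{\lambda'}|=|\chi_\lambda|$, we may assume $\lambda_1=n-k$. Apply Lemma \ref{facts}(3). Hook lengths decrease strictly along rows and columns. So at any stage, at most one rim hook of a given length meets the first row. The boxes below the first row form a diagram of size at most $k$, which is covered by its first $\lfloor\sqrt k\rfloor$ rows and first $\lfloor\sqrt k\rfloor$ columns. So at most $2\sqrt k$ rim hooks of a given length avoid the first row.

Classify the dismantlings by the set $\mathcal A$ of cycles whose rim hooks avoid the first row. These cycles have total length at most $k$, and each $\mathcal A$ arises from at most $(2\sqrt k)^{|\mathcal A|}$ dismantlings. For such a set,
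$$(2\sqrt k)^{|\mathcal A|}\le e^{\eta k}\prod_{C\in\mathcal A}2\sqrt k\,e^{-\eta|C|}.$$
Summing the right side over all sets of cycles gives the claim. \hfill$\square$

\begin{lemma}\label{cycles}
Let $L_1,\ldots,L_t$ be deterministic.
\begin{itemize}
\item[(1)] If every position is selected at least twice, then $\E W_{q,\eta}(X_t)\le\exp\big(9q^{3/2}t/(\eta n)\big)$.
\item[(2)] If exactly $m_0$ positions are never selected, then $\E N(X_t)\le m_0+5t/n$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
Define the \emph{count} of a cycle $C$ of $X_s$ as $b_s(C):=\#\{s'\in(s,t]:L_{s'}\in C\}$. Just before step $s$, let the cycle containing $L_s$ have length $\ell$ and count $b\ge1$. There are three possibilities.
\begin{itemize}
\item \emph{Merge.} $R_s$ lies in another cycle $C'$, of count $b'$. The new cycle is longer than $C'$ and has count $b+b'-1\ge b'$.
\item \emph{Idle step.} $R_s=L_s$. The count drops to $b-1$.
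\item \emph{Split.} The cycle breaks into two cycles whose counts sum to $b-1$. For each $1\le j<\ell$, exactly one value of $R_s$ gives the part containing $L_s$ length $j$.
\end{itemize}
All other cycles and counts are unchanged.

(1) Put $z=e^{-\eta}$ and $w(\ell)=1+qz^\ell$. Let $\phi(0)=1$, $\phi(1)=\frac12$, and $\phi(b)=0$ for $b\ge2$. Define
$$\Phi_s:=\prod_{C\in X_s}w(|C|)^{\phi(b_s(C))}.$$
Then $\Phi_0=1$ and $\Phi_t=W_{q,\eta}(X_t)$. Both $w$ and $\phi$ are nonincreasing and $w\ge1$, so a merge does not increase $\Phi$. An idle step multiplies $\Phi$ by at most $(1+q)^{1/2}\le1+3q^{3/2}$.

Consider a split, and let $i=\min(j,\ell-j)$. If $b=1$, then $\Phi$ is multiplied by
$$\frac{w(j)w(\ell-j)}{w(\ell)^{1/2}}\le1+2qz^i+\frac{q^2z^\ell}{(qz^\ell)^{1/2}}\le1+3q^{3/2}z^i.$$
If $b\ge2$, then one of the two parts has positive count, and the multiplier is at most
$$(1+qz^i)^{3/2}\le1+(1+q)^{3/2}z^i\le1+3q^{3/2}z^i.$$
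The first inequality here is convexity in the variable $z^i\in[0,1]$.

Each $i\ge1$ arises from at most two values of $R_s$, and $\sum_{i\ge1}z^i\le1/\eta$. Therefore
$$\E[\Phi_s\mid R_1,\ldots,R_{s-1}]\le\Phi_{s-1}\Big(1+\frac{3q^{3/2}}n\Big(1+\frac2\eta\Big)\Big)\le\Phi_{s-1}\Big(1+\frac{9q^{3/2}}{\eta n}\Big).$$
Iterating proves (1).

(2) Let $N_s$ be the sum of $|C|^{-2}$ over the cycles of $X_s$ of count zero. Then $N_0=m_0$ and $N_t=N(X_t)$. A merge does not increase $N_s$. The expected increase from idle steps and splits is at most $(1+2\sum_{j\ge1}j^{-2})/n<5/n$ per step. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{high}.}
Let $g,g'$ be independent with law $M$, and put $h=g^{-1}g'$. Then
$$a_\lambda=\operatorname{tr}\big(\rho_\lambda(M)^{\mathrm T}\rho_\lambda(M)\big)=\E\chi_\lambda(h).$$
Inverting a product of transpositions reverses its order. So $h$ has the law of $X_{2n}$ for the pointer $1,2,\ldots,n,n,\ldots,2,1$, which selects every position twice. Lemmas \ref{char} and \ref{cycles}(1) give
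$$a_\lambda\le\exp\big(\eta k+18(2\sqrt k)^{3/2}/\eta\big).$$
Take $\eta=k^{-1/8}$ and note that $18\cdot2^{3/2}<51$. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{low}.}
Implied constants in this proof depend on $k$.

\emph{Reduction to $k$ cards.} Let $H\subset\mathbb R^{\Omega_k}$ consist of the functions whose sum over any one coordinate, with the others fixed, is zero. Let $\Pi$ be the orthogonal projection onto $H$. The space $H$ is invariant under $S_n$, and $H^\perp$ is spanned by $k$ copies of $\mathbb R^{\Omega_{k-1}}$. By Lemma \ref{facts}(2), $H$ contains every $V_\lambda$ with $\lambda_1=n-k$, and $H\otimes\sgn$ contains every $V_\lambda$ with $\lambda'_1=n-k$.

On $H\otimes\sgn$, the element $P_t$ acts as $-(P_t-\frac2nI)$ acts on $H$. All these operators are symmetric, so reversing a product of them preserves its norm. It therefore suffices to prove, for $\beta\in\{0,2\}$, that
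\begin{equation}\label{goal}
\limsup_{n\to\infty}\Big\|\big(P_1-\tfrac\beta nI\big)\cdots\big(P_n-\tfrac\beta nI\big)\big|_H\Big\|^2\le e^{-2\beta}\kappa^k.
\end{equation}

Put $\theta=1-(k+\beta)/n$. Define a matrix $Q_t$ on $\Omega_k$ by
\begin{equation}\label{killed}
(Q_tF)(x):=\begin{cases}\theta F(x)+\frac1n\sum_{i=1}^kF((t\;x_i)x),&t\notin\{x_1,\ldots,x_k\},\\[3pt]-\frac\beta nF(x)+\frac1n\sum_{i:\,x_i\ne t}F((t\;x_i)x),&t\in\{x_1,\ldots,x_k\}.\end{cases}
\end{equation}
This is $P_t-\frac\beta nI$ with some terms omitted in the second case. The omitted terms sum $F$ over the coordinate equal to $t$, with the others fixed, so they vanish for $F\in H$. Hence the norm in \eqref{goal} equals $\|\Pi Q\Pi\|$, where $Q=Q_1\cdots Q_n$.

\emph{Paths that meet the pointer.} Expand $Q(x,y)$ as a sum over paths of $k$ cards from $x$ to $y$. The rows of each $Q_t$ have absolute sum at most $1$. Along a path, an empty position $t$ can become occupied only at step $t$. Write $Q=Q'+Q''$, where $Q''$ collects the paths that use the second case of \eqref{killed} at least once.

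The second case can occur only at the steps $x_1,\ldots,x_k$, and its transitions have total absolute weight at most $(k+1)/n$. Thus
$$\sum_y|Q''(x,y)|\le k(k+1)/n.$$
A path ending at $y$ must have position $y_i$ occupied just after step $y_i$, for each $i$. From any state, the transitions at step $t$ that leave $t$ occupied have total absolute weight at most $(k+1)/n$. Thus $|Q''(x,y)|\le((k+1)/n)^k$. There are at most $n^k$ rows, so the two estimates give $\|Q''\|^2=O(1/n)$.

\emph{The remaining paths.} In a path counted by $Q'$, a card moves only by jumping to the pointer. Let $J_i$ be the set of jump times of card $i$. These paths correspond exactly to the families of disjoint nonempty sets $J_1,\ldots,J_k\subset[n]$ with $\min J_i<x_i$ and $\max J_i=y_i$. With $\zeta=1/(n\theta)$, the weight of a path is $\theta^n\prod_i\zeta^{|J_i|}$. For one card,
$$\sum_{J_i}\zeta^{|J_i|}=\zeta\Big((1+\zeta)^{y_i-1}-\mathbf 1_{y_i\ge x_i}(1+\zeta)^{y_i-x_i}\Big).$$
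Dropping disjointness adds $O(n^{-k-1})$ to the total. Indeed, the $y_i$ are distinct. A common element of $J_i$ and $J_j$ is either one of $y_i,y_j$, which costs an extra factor $\zeta$, or one of at most $n$ other times, which costs $\zeta^2$. Since $\theta^n=e^{-k-\beta}+O(1/n)$, we obtain, uniformly in $x,y$,
$$n^kQ'(x,y)=e^{-\beta}\prod_{i=1}^kG\Big(\frac{x_i}n,\frac{y_i}n\Big)+O(1/n),\qquad G(s,u):=e^{u-1}-e^{u-s-1}\mathbf 1_{u\ge s}.$$
The error term contributes $O(1/n)$ to the norm of $Q'$.

\emph{Projection.} With $v=u-s$, put
$$G_0(s,u):=-e^{-1}\big(e^v\mathbf 1_{v\ge0}-(e-2)-6(3-e)v\big).$$
Then $G-G_0$ is a function of $s$ plus a function of $u$. So replacing $G$ by $G_0$ changes the product kernel by a sum of kernels, each independent of some $x_i$ or of some $y_i$. Any such kernel $K$ satisfies $\Pi K\Pi=0$. Projections do not increase the norm, and Riemann sums give
$$\limsup_{n\to\infty}\|\Pi Q\Pi\|^2\le e^{-2\beta}\Big(\int_0^1\!\!\int_0^1G_0^2\,ds\,du\Big)^k.$$
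For independent uniform $s,u$, the variable $v$ has density $1-|v|$, mean $0$ and variance $1/6$. Also
$$\int_0^1(1-v)e^{2v}dv=\frac{e^2-3}4,\qquad\int_0^1(1-v)e^vdv=e-2,\qquad\int_0^1(1-v)ve^vdv=3-e.$$
Expanding the square shows that the double integral equals $\kappa$. This proves \eqref{goal}. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{quenched}.}
(1) For large $n$ we have $\lfloor cn\rfloor-2n\ge(c-2)n/2$. Theorem \ref{average} with $m=2$ gives
$$\E\Delta(\mu^\xi_{\lfloor cn\rfloor})\le\sum_{k\ge1}e^{-(c-2)k}\sum_{k(\lambda)=k}a_\lambda^2.$$
By Theorem \ref{high} and Lemma \ref{facts}(4), the $k$th term is at most $2\exp(3\sqrt k+104k^{7/8}-(c-2)k)$. This bound is summable and independent of $n$. By Theorem \ref{low}, the upper limit of the $k$th term is at most $(1+e^{-8})\kappa^{2k}$. The reverse Fatou lemma, Lemma \ref{planch} and \eqref{parity} now give
$$\limsup_{n\to\infty}4\,\E\big[d_\xi(\lfloor cn\rfloor)^2\big]\le e^{-8}+(1+e^{-8})\frac{\kappa^2}{1-\kappa^2}<0.00055<4\cdot0.012^2.$$

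(2) By Theorem \ref{average}, $\E\Delta(\mu^\xi_{3n})=\sum_{k(\lambda)\ge1}a_\lambda^2\cdot a_\lambda/f_\lambda$. Lemma \ref{facts}(1) gives
$$a_\lambda/f_\lambda\le\|\rho_\lambda(M)\|_{op}^2\le e^{-2k(\lambda)},$$
so the sum is dominated as in (1). At a fixed level $a_\lambda$ is bounded and $f_\lambda\to\infty$. Hence $\E\Delta(\mu^\xi_{3n})\to0$. By Lemma \ref{facts}(1), $\Delta(\mu_t^\xi)$ is nonincreasing in $t$. The last inequality of Lemma \ref{planch}, together with \eqref{parity}, finishes the proof. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{annealed}.}
Let $B\ge1$, $\frac12\le\alpha<1$ and $t\ge(1+\alpha)n$. Let $\mu$ and $\nu$ be the annealed laws of $X_n$ and $X_tX_n^{-1}$. These two permutations are independent, so the annealed law of $X_t$ is the convolution $\nu\mu$. Both $\mu$ and $\nu$ are invariant under conjugation.

Let $\mu_B$ be the restriction of $\mu$ to $\{N\le B\}$. By Lemma \ref{cycles}(2), the discarded mass is at most $5/B$. Since $e^{-\eta\ell}\le(\eta\ell)^{-2}$, we have $W_{q,\eta}\le\exp(qN/\eta^2)$. For $\lambda$ of level $k\ge1$, Lemma \ref{char} with $\eta=k^{-1/6}$ therefore gives
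$$|\mu_B(\chi_\lambda)|\le\exp\big((1+2B)k^{5/6}\big).$$

By Schur's lemma, $\rho_\lambda(\mu_B)=f_\lambda^{-1}\mu_B(\chi_\lambda)I$ and $\rho_\lambda(\nu)=\gamma_\lambda I$ for a scalar $\gamma_\lambda$. Lemma \ref{facts}(1) gives $\gamma_\lambda^2\le e^{-k}$.

For a second bound on $\gamma_\lambda$, let $u=\lceil\alpha n\rceil$, and let $h$ be the result of the shuffle with pointer $1,\ldots,u,u,\ldots,1$. Then
$$f_\lambda\gamma_\lambda^2\le\|\rho_\lambda(P_u\cdots P_1)\|^2\le\E\fix(h)^k\le n^{k-1}\E N(h)\le n^{k-1}(n-u+10).$$
The first inequality is Jensen's inequality, after discarding the contractions that follow step $n+u$. For the second, embed $V_\lambda$ in $\mathbb R^{\Omega_k}$ or in its twist by $\sgn$. The squared norm on that representation is the expectation of its character at $h$, and this character is at most $\fix^k$ in absolute value. The last inequality is Lemma \ref{cycles}(2). By Lemma \ref{facts}(4), it follows that
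$$\Delta(\nu\mu_B)=\sum_{k(\lambda)\ge1}\mu_B(\chi_\lambda)^2\gamma_\lambda^2\le\sum_{k\ge1}2e^{3\sqrt k+2(1+2B)k^{5/6}}\min\Big(e^{-k},\frac{1-\alpha+10/n}{c_k}\Big).$$
The right side does not depend on $t$. For fixed $B$, dominated convergence shows that it tends to $0$ as $n\to\infty$ and then $\alpha\to1$.

Replacing $\nu\mu$ by $\nu\mu_B$ changes the density by at most $5/B$ in $L^1(U)$. It also changes the constant and sign coefficients by at most $5/B$ each. The decomposition in Lemma \ref{planch} thus gives
$$2\bar d(t)\le(1-2/n)^t+15/B+\sqrt{\Delta(\nu\mu_B)}.$$
Choose $B$ large, and then $\alpha$ close to $1$. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{lower}.}
Let $m_0$ and $m_1$ be the numbers of positions selected zero times and exactly once by $L_1,\ldots,L_t$. Then $t\ge2n-2m_0-m_1$, so $\max(m_0,m_1)\ge n^{4/5}/3$.

We use a statistic $S(g)=\sum_x\psi(x,g(x))$ with $|\psi|\le1$. Changing one $R_s$ changes $X_t$ at no more than three points, and so changes $S(X_t)$ by at most $6$. By the Efron--Stein inequality \cite{BLM}, the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling each of them. Hence $\operatorname{Var}S(X_t)\le18t\le36n$. By Chebyshev's inequality, it suffices to find $S$ with variance $O(n)$ under $U$ and with $|\E S(X_t)-U(S)|\ge cn^{3/5}$, for an absolute constant $c>0$.

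If $m_0\ge n^{4/5}/3$, take $S=\fix$, which has mean and variance $1$ under $U$. A position that is never selected is untouched with probability $(1-1/n)^t\ge1/16$. So $\E S(X_t)\ge m_0/16$, which suffices.

Now suppose that $m_1\ge n^{4/5}/3$. Cut $\{1,\ldots,t\}$ into at most $13$ intervals of length at most $n/6$, and put $m=\lfloor m_1/52\rfloor$. One interval $J$ contains the selection times of $4m$ positions that are selected exactly once. List these positions by selection time, and divide the list into four consecutive groups $A,B,A',B'$ of size $m$, in that order. Define
$$\varphi=\mathbf 1_A-\mathbf 1_{A'},\qquad\omega=\mathbf 1_B-\mathbf 1_{B'},\qquad S(g)=\sum_x\varphi(x)\omega(g(x)).$$
Under $U$, this statistic has mean $0$ and variance $4m^2/(n-1)=O(n)$.

Let $P_j$ act on $\mathbb R^n$, so that $\E S(X_t)=\langle\varphi,P_{L_1}\cdots P_{L_t}\omega\rangle$. A vector that has zero sum and vanishes at $j$ is an eigenvector of the symmetric matrix $P_j$, with eigenvalue $1-1/n$. Outside $J$, the pointer avoids the supports of $\varphi$ and $\omega$. On vectors of zero sum, $P_j$ agrees with the matrix $Q_j$ of \eqref{killed} for $k=1$ and $\beta=0$. Hence
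$$\E S(X_t)=(1-1/n)^{t-|J|}\langle\varphi,K\omega\rangle,\qquad K:=\prod_{s\in J}Q_{L_s},$$
with the factors in increasing order of $s$.

The nonnegative matrix $K$ describes a particle that is killed when the pointer selects its position, and otherwise jumps to the pointer with probability $1/n$ at each step. Let $x\in A\cup A'$ and $y\in B\cup B'$.
\begin{itemize}
\item If $y$ is selected before $x$, the particle may wait at $x$, jump to $y$, and stay there. So $K(x,y)\ge\frac1n(1-\frac1n)^{|J|}\ge\frac5{6n}$.
\item If $x$ is selected before $y$, the particle must jump before $x$ is selected, and jump again when $y$ is selected. So $K(x,y)\le\frac{|J|}n\cdot\frac1n\le\frac1{6n}$.
\end{itemize}
The pairs in $A'\times B$ are of the first kind, and those in $A\times B$ and $A'\times B'$ are of the second. The pairs in $A\times B'$ contribute a nonpositive amount. Therefore
$$\langle\varphi,K\omega\rangle\le\frac{m^2}n\Big(\frac16+\frac16-\frac56\Big)=-\frac{m^2}{2n}.$$
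Thus $|\E S(X_t)|\ge m^2/(32n)\ge cn^{3/5}$, as required. \hfill$\square$\\

\noindent\textbf{Proof of Corollary \ref{main}.}
(1) Let $c>2$. By Theorem \ref{quenched}(1), for every large $n$ some environment $\xi$ has $d_\xi(\lfloor cn\rfloor)<0.012$. So $T_n(\epsilon)\le cn$. Theorem \ref{lower} gives $T_n(\epsilon)>2n-n^{4/5}$ for large $n$.

(2) Put $c_\epsilon=\frac12\log\frac1{2\epsilon}$. By \eqref{parity}, $T_n(\epsilon)\ge\overline T_n(\epsilon)\ge(c_\epsilon-o(1))n$. Let $c>c_\epsilon$, so that $\frac12e^{-2c}<\epsilon$. If $\epsilon\le e^{-6}/2$, then $c>3$, and Theorem \ref{quenched}(2) gives $T_n(\epsilon)\le cn$ for large $n$. If $\epsilon\le e^{-4}/2$, then $c>2$, and Theorem \ref{annealed} with $\delta<\epsilon-\frac12e^{-2c}$ gives $\overline T_n(\epsilon)\le cn$ for large $n$.

(3) Apply Theorem \ref{annealed} with $\delta=1/8$. Since $\frac18+\frac12e^{-2}<\frac14$, we get $\overline T_n(1/4)\le\lceil(1+\alpha)n\rceil$ for large $n$, with $\alpha<1$. \hfill$\square$

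\end{document}
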